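# An elimination approach to strong duality for conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of van Eekelen's strong duality theorem for the largest conditional expectation compatible with finitely many moment constraints, over an arbitrary convex class of distributions. The constraints are removed one at a time. Two distributions that miss a prescribed moment on opposite sides have a mixture that matches it, and this observation yields the multiplier of that moment. The proof needs no separating hyperplane, no value function and no earlier duality theorem, and it constructs an optimal dual solution. The same argument gives the reduction to basic distributions and the dual problem for mean-dispersion information.

*Key words:* Conditional expectations, sharp bounds, generalized moment problem, conic duality, elimination of constraints

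## 1. Introduction

When only a few moments of a distribution are known, an expectation can be bounded by placing a linear combination of the moment functions above the integrand. Checking such a bound takes one integration. The substance of duality theory is that the best bound of this form is sharp. Van Eekelen [20, Theorem 1] established this sharpness for expectations conditioned on an event, with the distribution restricted to any convex class. The purpose of this paper is to prove that theorem from first principles in a few lines.

For ordinary expectations, sharpness at an interior moment vector goes back to Isii [8]; see also Karlin and Studden [9] and Kemperman [10]. Shapiro [18] derived it from conjugate duality, and Popescu [12] developed it for convex classes such as symmetric or unimodal distributions. Ratios of expectations under moment constraints have also been studied in robust Bayesian analysis [3, 4]. The proof in [20] first shows, by means of maximizing sequences, that the fractional problem is equivalent to a parametric linear one. It then appeals to the duality theorems of [12, 18], which contain the main difficulty.

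The shortest alternative we know linearizes the ratio at its optimal value, following Dinkelbach [6], and then runs the classical geometric argument. One forms a convex set with an extra coordinate for the objective, or equivalently a concave value function. One applies the supporting hyperplane theorem to this set, which need not be closed. Finally, one shows that the hyperplane is not vertical and normalizes it. A recent instance of this argument appears in [19, Appendix G]. We keep the linearization and replace all three geometric steps, including the theorem they rest on, by a single inequality between two ratios.

This device has classical ancestors. Choosing a number between a supremum and an infimum is the one-dimensional step of the Hahn–Banach theorem [15, Theorem 3.2]. Cancelling a positive term against a negative one is the step of Fourier–Motzkin elimination [17, Section 12.2], and induction on the constraints is a known route to Farkas' lemma [1]. Closest to our argument is that of Clerico [5, Theorem 1], who uses two-point distributions to find an affine majorant under a single mean constraint on $[0,1]$. General families of constraints are treated by more abstract methods in [11]. Our observation is that the two-point step can be repeated if one mixes *distributions that already satisfy the preceding constraints*. The Slater condition supplies such distributions at every stage.

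The paper makes two contributions, both of which concern proofs.

1. We prove the strong duality theorem of [20] in full, together with dual attainment. Beyond linearity and monotonicity of the integral, we use only the existence of suprema in $\mathbb R$.
2. We show that the same lemma handles unbounded objectives and relatively interior moment vectors. It also yields the reduction to basic distributions [20, Theorem 2] and the duality underlying [20, Theorem 3].

Section 2 contains the entire proof of the main theorem. Section 3 states the further consequences, whose proofs are collected in the Appendix, and Section 4 concludes.

## 2. An elementary proof of duality for conditional-bound problems

We set up the primal problem in Section 2.1 and its dual in Section 2.2. In Section 2.3 we show that their values agree.

### 2.1. Problem statement

Let $X$ take values in a measurable space $\Omega$. In [20] this is a closed subset of $\mathbb R^n$, but its topology will play no role. Fix an event $\Xi\subseteq\Omega$, measurable functions $g,h_1,\dots,h_m:\Omega\to\mathbb R$, and a vector $\mathbf q=(q_1,\dots,q_m)$. We write $h_0\equiv1$, $q_0=1$ and $h_{m+1}=\mathbf 1_\Xi$, and abbreviate $\mathbb E_P[\varphi(X)]$ to $\mathbb E_P[\varphi]$.

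Let $\mathcal P_0$ be a convex set of probability distributions on $\Omega$. As in [20], functions and measures are paired by integration, so $g\mathbf 1_\Xi$ and the $h_j$ are understood to be integrable under every member of $\mathcal P_0$. When no structure is imposed, $\mathcal P_0$ consists of all distributions with this property. The attainable moment vectors and the ambiguity set are

$$
\mathcal Q=\{(\mathbb E_P[h_1],\dots,\mathbb E_P[h_m]):P\in\mathcal P_0\},\qquad
\mathcal P=\{P\in\mathcal P_0:\mathbb E_P[h_j]=q_j,\ j=1,\dots,m\}.
$$

The sharp upper bound for the conditional expectation is

$$
v=\sup_{P\in\mathcal P,\ P(\Xi)>0}\mathbb E_P[g\mid\Xi],
\qquad\text{where}\quad
\mathbb E_P[g\mid\Xi]=\frac{\mathbb E_P[g\mathbf 1_\Xi]}{P(\Xi)}. \tag{1}
$$

### 2.2. The dual problem

Let $\mathcal A=\{aP:a\ge0,\ P\in\mathcal P_0\}$ be the cone generated by $\mathcal P_0$. Its dual cone $\mathcal A^*$ consists of the linear combinations $\varphi$ of $g\mathbf 1_\Xi,h_0,\dots,h_{m+1}$ that satisfy $\mathbb E_P[\varphi]\ge0$ for all $P\in\mathcal P_0$. The dual of (1) is

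$$
\begin{aligned}
\inf_{\lambda_0,\dots,\lambda_{m+1}}\quad&\lambda_{m+1}\\
\text{s.t.}\quad&\sum_{j=0}^m\lambda_jq_j\le0,\\
&\sum_{j=0}^{m+1}\lambda_jh_j-g\mathbf 1_\Xi\in\mathcal A^*.
\end{aligned}\tag{2}
$$

If $\mathcal P_0$ contains every Dirac measure, the last constraint says that the displayed function is nonnegative on $\Omega$.

### 2.3. Strong duality by eliminating one moment at a time

A real function on a convex set is *affine* if it preserves convex combinations. We call it *balanced* on a set if it either takes both a positive and a negative value there, or vanishes there identically. The next lemma is a form of the Lagrange multiplier rule (compare [14, Theorem 28.2]), with a hypothesis chosen to permit a direct proof.

**Lemma 1.** *Let $f,u_1,\dots,u_m$ be affine functions on a convex set $C_0$, and put*

$$
C_k=\{P\in C_0:u_1(P)=\dots=u_k(P)=0\}.
$$

*Suppose that $u_k$ is balanced on $C_{k-1}$ for $k=1,\dots,m$. If $f\le0$ on $C_m$, then $f\le\sum_{j=1}^m\lambda_ju_j$ on $C_0$ for some real $\lambda_1,\dots,\lambda_m$.*

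*Proof.* We show that if $F$ is affine and $F\le0$ on $C_k$, then $F-\lambda_ku_k\le0$ on $C_{k-1}$ for some $\lambda_k$. Starting from $f$ and applying this for $k=m,\dots,1$ proves the lemma.

If $u_k$ vanishes on $C_{k-1}$, take $\lambda_k=0$. Otherwise, consider any $P,R\in C_{k-1}$ with $u_k(P)>0>u_k(R)$. Their mixture with weights proportional to $1/u_k(P)$ and $-1/u_k(R)$ lies in $C_k$. Since $F\le0$ there,

$$
\frac{F(P)}{u_k(P)}\le\frac{F(R)}{u_k(R)}. \tag{3}
$$

Let $\lambda_k$ be the supremum of the left side over all such $P$. Both signs occur, so $\lambda_k$ is finite, and it lies between the two sides of (3) for all such $P$ and $R$. Multiplying by $u_k(P)>0$ and by $u_k(R)<0$, respectively, gives $F\le\lambda_ku_k$ at every point of $C_{k-1}$ where $u_k\ne0$. Where $u_k=0$, this inequality is the hypothesis. ∎

The assumptions of [20] are the following.

- **(A1)** $g$ is bounded on $\Omega$.
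- **(A2)** For some $\epsilon>0$, every $P\in\mathcal P$ has $P(\Xi)\ge\epsilon$.
- **(A3)** $\mathbf q$ is an interior point of $\mathcal Q\subseteq\mathbb R^m$.

The Slater condition (A3) is sometimes stated by requiring $(1,\mathbf q)$ to be interior to the moment cone of $\mathcal A$ in $\mathbb R^{m+1}$. That version implies ours, by restriction to measures of mass one.

**Theorem 1 (Strong conic duality).** *Under (A1)–(A3), the value $v$ of (1) is finite and equals the value of (2). Moreover, the infimum in (2) is attained.*

*Proof.* By (A3) the set $\mathcal P$ is nonempty, by (A2) all its members have $P(\Xi)>0$, and by (A1) we get $|v|\le\sup|g|<\infty$. If $\lambda$ is feasible in (2) and $P\in\mathcal P$, then

$$
\mathbb E_P[g\mathbf 1_\Xi]\le\sum_{j=0}^m\lambda_jq_j+\lambda_{m+1}P(\Xi)\le\lambda_{m+1}P(\Xi). \tag{4}
$$

Hence $\lambda_{m+1}\ge v$, and it remains to find a feasible $\lambda$ with $\lambda_{m+1}=v$.

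On $C_0=\mathcal P_0$, define the affine functions

$$
f(P)=\mathbb E_P[(g-v)\mathbf 1_\Xi],\qquad u_j(P)=\mathbb E_P[h_j]-q_j. \tag{5}
$$

By the definition of $v$, we have $f\le0$ on $C_m=\mathcal P$. Let $\mathbf e_k$ be the $k$th unit vector. By (A3), for small $\eta>0$ the vectors $\mathbf q\pm\eta\mathbf e_k$ are the moment vectors of two members of $\mathcal P_0$. These lie in $C_{k-1}$ and have $u_k=\pm\eta$. Lemma 1 therefore gives $f\le\sum_{j=1}^m\lambda_ju_j$ on $\mathcal P_0$.

Set $\lambda_0=-\sum_{j=1}^m\lambda_jq_j$ and $\lambda_{m+1}=v$. The first constraint of (2) holds with equality. The second holds because, for every $P\in\mathcal P_0$,

$$
\mathbb E_P\Big[\sum_{j=0}^{m+1}\lambda_jh_j-g\mathbf 1_\Xi\Big]=\sum_{j=1}^m\lambda_ju_j(P)-f(P)\ge0. \qquad ∎
$$

The proof also gives a formula for an optimal dual solution. For $k=m,\dots,1$,

$$
\lambda_k=\sup\bigg\{\frac{f(P)-\sum_{j>k}\lambda_ju_j(P)}{u_k(P)}:P\in C_{k-1},\ u_k(P)>0\bigg\}.
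$$

Thus $\lambda_k$ is the best gain per unit of excess in the $k$th moment, when the earlier moments are held fixed and the later ones are charged at the prices already found.

## 3. Further consequences of the elimination argument

None of the results in this section is needed for Theorem 1. Section 3.1 relaxes its assumptions, Section 3.2 treats basic distributions, and Section 3.3 allows conic inequality constraints.

### 3.1. Weaker regularity conditions

Several examples in [20] take the unbounded objective $g(x)=x$. In the symmetric examples, all members of $\mathcal P_0$ also share the same mean, so $\mathcal Q$ has empty interior. The proof above extends to both situations.

**Proposition 1.** *Suppose that $\mathbf q$ lies in the relative interior of $\mathcal Q$ and that $P(\Xi)>0$ for at least one $P\in\mathcal P$. Then (1) and (2) have the same value in $(-\infty,\infty]$. If this value is finite, the infimum in (2) is attained.*

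For ordinary expectations, attainment under a relative interior condition is known; see [7] for a recent treatment with polynomial data. Some condition on $\mathbf q$ is needed. Take all distributions on $\Omega=\Xi=[0,1]$, with $m=1$, $h_1(x)=x$, $q_1=0$ and $g=\mathbf 1_{(0,1]}$. Then $v=0$, while letting $x\downarrow0$ in the dual constraint forces $\lambda_2\ge1-\lambda_0\ge1$.

### 3.2. Basic distributions

Suppose that $\mathcal P_0$ is generated by a family $\mathcal T=\{T_t\}\subseteq\mathcal P_0$. This means that $t\mapsto T_t(B)$ is measurable for every event $B$, and that each $P\in\mathcal P_0$ has the form $P(B)=\int T_t(B)\,\mathrm dM(t)$ for a probability measure $M$. Let $\mathcal D(\mathbf q)$ be the set of members of $\mathcal P$ that are convex combinations of at most $m+1$ generators.

Passing from $M$ to a finite mixture requires the following classical fact, which is the core of Richter's theorem [13]; see also [2]. Our proof keeps the usual reduction of dimension and uses Lemma 1 in place of separation.

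**Lemma 2.** *Let $w$ be an integrable $\mathbb R^d$-valued function with mean zero under a probability measure $M$. Then $0$ is a convex combination of finitely many values of $w$.*

Removing superfluous components from the finite mixture gives Theorem 2 of [20], without assumptions (A1)–(A3). For Dirac generators, this route is taken in [16, Proposition 2.2], and an earlier reduction of the same kind is in [4].

**Theorem 2 (Reduction to basic distributions).** *For every $P\in\mathcal P$ with $P(\Xi)>0$, there is a $D\in\mathcal D(\mathbf q)$ with $D(\Xi)>0$ and $\mathbb E_D[g\mid\Xi]\ge\mathbb E_P[g\mid\Xi]$. Consequently, the supremum in (1) is unchanged when $\mathcal P$ is replaced by $\mathcal D(\mathbf q)$. If it is attained in $\mathcal P$, then it is attained in $\mathcal D(\mathbf q)$.*

### 3.3. Mean-dispersion information

Let $\Omega=\mathbb R^n$, let $\mathbf d:\mathbb R^n\to\mathbb R^r$ be measurable, and let $\mathcal K\subseteq\mathbb R^r$ be a closed convex cone with dual cone $\mathcal K^*$. Let $\mathcal P_0$ consist of all distributions under which $X$, $\mathbf d$ and $g\mathbf 1_\Xi$ are integrable, and put

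$$
\mathcal P_{(\boldsymbol\mu,\boldsymbol\sigma)}=\{P\in\mathcal P_0:\mathbb E_P[X]=\boldsymbol\mu,\ \boldsymbol\sigma-\mathbb E_P[\mathbf d]\in\mathcal K\}.
$$

A slack variable brings this set within the scope of Lemma 1.

**Corollary 1.** *Suppose that $\boldsymbol\sigma-\mathbf d(\boldsymbol\mu)\in\operatorname{int}\mathcal K$ and that some $P\in\mathcal P_{(\boldsymbol\mu,\boldsymbol\sigma)}$ has $P(\Xi)>0$. Then the supremum of $\mathbb E_P[g\mid\Xi]$ over all such $P$ equals*

$$
\begin{aligned}
\inf\quad&\lambda_3\\
\text{s.t.}\quad&\lambda_0+\boldsymbol\lambda_1^\top\boldsymbol\mu+\boldsymbol\lambda_2^\top\boldsymbol\sigma\le0,\qquad\boldsymbol\lambda_2\in\mathcal K^*,\\
&\lambda_0+\boldsymbol\lambda_1^\top\mathbf x+\boldsymbol\lambda_2^\top\mathbf d(\mathbf x)\ge(g(\mathbf x)-\lambda_3)\mathbf 1_\Xi(\mathbf x)\quad\forall\,\mathbf x\in\mathbb R^n.
\end{aligned}\tag{6}
$$

When $g$ is the cost of a fixed decision, (6) is the dual from which the reformulation in [20, Theorem 3] is derived. Convexity of $\mathbf d$ and of $\Xi$ is not needed for this step.

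## 4. Conclusions and outlook

Strong duality for conditional expectations follows from inequality (3), applied once for each moment. Convexity of the class of distributions makes the required mixture available. The Slater condition ensures that each moment can be missed in both directions while the earlier ones stay fixed.

The argument relies on having finitely many constraints. It would be interesting to know for which infinite families of constraints the multipliers constructed here can be controlled well enough to pass to a limit.

## Appendix A. Proofs

*Proof of Proposition 1.* Since some $P\in\mathcal P$ has $P(\Xi)>0$, we have $v>-\infty$. Inequality (4) still gives $\lambda_{m+1}\ge v$ for every feasible $\lambda$. If $v=\infty$, the dual is therefore infeasible and has value $\infty$.

Let $v$ be finite, and define $f$ and $\mathbf u=(u_1,\dots,u_m)$ by (5). We still have $f\le0$ on $\mathcal P$, because $f(P)=0$ when $P(\Xi)=0$. Suppose that $P\in C_{k-1}$ has $u_k(P)\ne0$. The point $\mathbf q-\eta\mathbf u(P)$ lies in the affine hull of $\mathcal Q$, and hence in $\mathcal Q$ for small $\eta>0$. So some $R\in\mathcal P_0$ has $\mathbf u(R)=-\eta\mathbf u(P)$. Then $R\in C_{k-1}$, and $u_k(R)$ and $u_k(P)$ have opposite signs. Thus $u_k$ is balanced on $C_{k-1}$. Lemma 1 applies, and we finish as in Theorem 1. ∎

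*Proof of Lemma 2.* Among the measurable sets $S$ with $M(S)=1$, choose one for which the linear span of $w(S)$ has least dimension. Let $C_0$ be the convex hull of $w(S)$.

Any linear function $\ell$ with $\ell\le0$ on $C_0$ vanishes on $C_0$. Indeed, $\ell\circ w$ has mean zero and is nonpositive on $S$, so $S'=\{t\in S:\ell(w(t))=0\}$ has measure one. By minimality, $w(S')$ and $w(S)$ have the same span, and $\ell$ vanishes on it.

Let $u_1,\dots,u_d$ be the coordinate functions, and define $C_k$ as in Lemma 1. We show by induction on $k$ that $u_k$ is balanced on $C_{k-1}$. If $u_k$ does not take both signs there, then $su_k\le0$ on $C_{k-1}$ for some $s\in\{-1,1\}$. Lemma 1, applied to the first $k-1$ constraints, gives

$$
su_k-\sum_{j<k}\lambda_ju_j\le0\quad\text{on }C_0.
$$

This linear function must vanish on $C_0$, so $u_k=0$ on $C_{k-1}$. This completes the induction.

A balanced affine function on a nonempty convex set has a zero. Hence $C_1,\dots,C_d$ are successively nonempty, and $C_d\ne\emptyset$ means that $0\in C_0$. ∎

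*Proof of Theorem 2.* Write $P=\int T_t\,\mathrm dM(t)$ and $\varphi=(h_1,\dots,h_m,\mathbf 1_\Xi,g\mathbf 1_\Xi)$. By linearity and monotone convergence, the mixture identity extends from indicators to $P$-integrable functions. Thus $w(t)=\mathbb E_{T_t}[\varphi]-\mathbb E_P[\varphi]$ is $M$-integrable with mean zero. By Lemma 2, some finite mixture of generators gives $\varphi$ the same expectation as $P$ does. This mixture lies in $\mathcal P$, gives $\Xi$ the same probability as $P$, and has the same conditional expectation.

Among all finite mixtures $D=\sum_{i=1}^Np_iT_{t_i}\in\mathcal P$ with $D(\Xi)>0$ and $\mathbb E_D[g\mid\Xi]\ge\mathbb E_P[g\mid\Xi]$, choose one with $N$ minimal. Then every $p_i$ is positive. If $N>m+1$, there is a nonzero $\mathbf c\in\mathbb R^N$ with

$$
\sum_{i=1}^Nc_i\,\mathbb E_{T_{t_i}}[h_j]=0,\qquad j=0,\dots,m.
$$

The equation for $j=0$ shows that $\mathbf c$ has entries of both signs. So $\{s\in\mathbb R:\mathbf p+s\mathbf c\ge0\}$ is a bounded closed interval with $0$ in its interior. Its endpoints give mixtures $D',D''\in\mathcal P$, each with fewer than $N$ components, and $D$ is a convex combination of the two.

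It follows that $\mathbb E_D[g\mid\Xi]$ is a weighted average of the conditional expectations under those of $D',D''$ that give $\Xi$ positive probability. One of these is at least $\mathbb E_D[g\mid\Xi]$, which contradicts the minimality of $N$. Hence $N\le m+1$. The remaining claims follow because $\mathcal D(\mathbf q)\subseteq\mathcal P$. ∎

*Proof of Corollary 1.* Call the supremum $v$. For a feasible point of (6) and $P\in\mathcal P_{(\boldsymbol\mu,\boldsymbol\sigma)}$, we have $\boldsymbol\lambda_2^\top\mathbb E_P[\mathbf d]\le\boldsymbol\lambda_2^\top\boldsymbol\sigma$. Integrating the last constraint then gives $\mathbb E_P[(g-\lambda_3)\mathbf 1_\Xi]\le0$, so $\lambda_3\ge v$. This settles the case $v=\infty$.

For finite $v$, take $C_0=\mathcal P_0\times\mathcal K$ and

$$
f(P,\mathbf s)=\mathbb E_P[(g-v)\mathbf 1_\Xi],\qquad
\mathbf u(P,\mathbf s)=\big(\mathbb E_P[X]-\boldsymbol\mu,\ \mathbb E_P[\mathbf d]+\mathbf s-\boldsymbol\sigma\big).
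$$

Then $f\le0$ wherever $\mathbf u=0$. For $k\le n$, the pairs $(\delta_{\boldsymbol\mu\pm\mathbf e_k},0)$ show that $u_k$ takes both signs on $C_{k-1}$. For $k\le r$ and small $\eta>0$, the pairs $(\delta_{\boldsymbol\mu},\boldsymbol\sigma-\mathbf d(\boldsymbol\mu)\pm\eta\mathbf e_k)$ show the same for $u_{n+k}$ on $C_{n+k-1}$. Lemma 1 gives

$$
\mathbb E_P[(g-v)\mathbf 1_\Xi]\le\boldsymbol\lambda_1^\top(\mathbb E_P[X]-\boldsymbol\mu)+\boldsymbol\lambda_2^\top(\mathbb E_P[\mathbf d]+\mathbf s-\boldsymbol\sigma)
\quad\text{for all }(P,\mathbf s)\in C_0.
$$

Replacing $\mathbf s$ by arbitrarily large positive multiples shows that $\boldsymbol\lambda_2\in\mathcal K^*$. Taking $\mathbf s=0$ and $P=\delta_{\mathbf x}$ shows that these multipliers, with $\lambda_0=-\boldsymbol\lambda_1^\top\boldsymbol\mu-\boldsymbol\lambda_2^\top\boldsymbol\sigma$ and $\lambda_3=v$, are feasible in (6). ∎

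## References

[1] Bartl, D. (2008). A short algebraic proof of the Farkas lemma. *SIAM Journal on Optimization*, 19:234–239.

[2] Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proceedings of the American Mathematical Society*, 134:3035–3040.

[3] Betrò, B. and Guglielmi, A. (2000). Methods for global prior robustness under generalized moment conditions. In *Robust Bayesian Analysis*, Lecture Notes in Statistics 152. Springer.

[4] Betrò, B., Męczarski, M., and Ruggeri, F. (1994). Robust Bayesian analysis under generalized moments conditions. *Journal of Statistical Planning and Inference*, 41:257–266.

[5] Clerico, E. (2024). On the optimality of coin-betting for mean estimation. arXiv:2412.02640.

[6] Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13:492–498.

[7] Halaseh, S., Magron, V., and Skomra, M. (2026). Duality attainment and strict feasibility of the generalized moment problem and its relaxations. arXiv:2604.15072.

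[8] Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197.

[9] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

[10] Kemperman, J. H. B. (1968). The general moment problem, a geometric approach. *Annals of Mathematical Statistics*, 39:93–122.

[11] Larsson, M., Ramdas, A., and Ruf, J. (2025). Testing hypotheses generated by constraints. arXiv:2504.02974.

[12] Popescu, I. (2005). A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. *Mathematics of Operations Research*, 30:632–657.

[13] Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, 3:147–162.

[14] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

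[15] Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill.

[16] Salako, K. and Muhammad, R. T. (2026). Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315.

[17] Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

[18] Shapiro, A. (2001). On duality theory of conic linear problems. In *Semi-Infinite Programming: Recent Advances*, pages 135–165. Kluwer.

[19] van Eck, T. S. G., Kleer, P., and van Leeuwaarden, J. S. H. (2026). Mean-variance finite-menu pricing. arXiv:2611.36348.

[20] van Eekelen, W. J. E. C. (2024). A generalized moment approach to sharp bounds for conditional expectations. arXiv:2401.00090.
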